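\documentclass[conference,compsoc]{IEEEtran}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Rational Uniform Consensus with General Omission Failures and Blind Preferences: A Short Proof for $n>2t+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Shen and Zhao stated that $n$ synchronous rational agents, at most $t$ of which suffer general omission failures, can solve uniform consensus in Nash equilibrium when $n>2t+1$, agents prefer consensus, and both failure patterns and initial preferences are blind. We give a short, self-contained proof that such an algorithm exists. Their election rule can be manipulated, so we use a new algorithm with the same resilience and the same $t+4$ rounds. It elects a leader in such a way that no agent can make itself leader by deviating, and this one fact replaces their enumeration of deviations. Failure patterns need no longer be blind. We keep blind preferences, in the following form: given its own preference and the failure pattern, an agent finds all other agents equally likely to share that preference. Values come from a finite set and are secret-shared over a field that is large in terms of $n$, the number of values and the utilities. For uniform preferences, independent of each other and of the failures, one field serves all utilities.
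\end{abstract}

\begin{IEEEkeywords}
Consensus; Game Theory; Omission Failures; Impartial Selection; Distributed Computing
\end{IEEEkeywords}

\section{Introduction}
In the consensus problem, processes start with values and must settle on one of them although some processes fail. Under general omission failures, a failing process may crash or lose any of its incoming and outgoing messages. Consensus is called uniform if even the failing processes never decide a conflicting value.

When processes are run by rational agents, correctness is not enough. An agent may lie, or pretend that a message was lost, to promote its own value. The algorithm should therefore also be a Nash equilibrium.

The main result of Zhang, Shen and Zhao \cite{ZSZ} is that uniform consensus with general omission failures has such an algorithm for $n>2t+1$, if agents prefer consensus and failure patterns and initial preferences are blind. Their algorithm tracks the history of every link, using seventeen consistency claims and eleven update cases. Their equilibrium proof examines ten types of deviation, several with further subcases.

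We prove this result with a different algorithm. Some change is necessary, because the algorithm printed in \cite{ZSZ} admits a profitable deviation (Remark~\ref{rem:original}). Our contributions, for $n>2t+1$ and a finite value set, are as follows.
\begin{itemize}
\item We give a uniform consensus algorithm with $t+4$ rounds, as in \cite{ZSZ}, that keeps no link histories and authenticates no reports (Theorem~\ref{thm:consensus}).
\item We prove that it is a Nash equilibrium if agents prefer consensus, preferences are blind and the field used for secret sharing is large enough (Theorem~\ref{thm:nash}). The whole argument rests on four short lemmas and quotes no outside result.
\item We drop two hypotheses of \cite{ZSZ}: failure patterns need not be blind, and omission failures may recover.
\end{itemize}
The leader is determined by the failure pattern, so our algorithm is not fair in the sense of \cite{HV}. Fairness is not part of the theorem of \cite{ZSZ}.

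\subsection{Related Work}
The earlier work that we rely on falls into three groups. The first is rational consensus. Afek et al.\ \cite{Afek} give building blocks for agents who prefer a solution to none. Bei et al.\ \cite{BCZ} handle crashes, with a dictator for each failure pattern, but only against deviations that always preserve consensus. Halpern and Vila\c{c}a \cite{HV} obtain a fair equilibrium for crashes under assumptions on the distribution of failures. From them and from \cite{ZSZ} we take the idea of sharing secrets on lines \cite{Shamir} and opening them late. Both \cite{BCZ} and \cite{HV} prove impossibility results for a deviator who knows the failure pattern and all preferences. Our deviator may know the former but not the latter. We know of no treatment of the present theorem other than \cite{ZSZ}.

The second group is impartial selection, where no agent can affect whether it is chosen \cite{AFPT,HM}. The permutation mechanism of Fischer and Klimm \cite{FK} counts an agent's votes only once that agent cannot win. We apply this principle to relayed messages as well.

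The third group supplies tools. Relaying each item once for $t+1$ rounds is classical; see \cite{DS}, and \cite{PT} for agreement under omissions. Discarding pairs that contain a failing agent is the player elimination of Hirt et al.\ \cite{HMP}, and the greedy step in Lemma~\ref{lem:exists} resembles voting by veto \cite{Mueller}. Secret evaluation points as a defence against forged shares are due to Tompa and Woll \cite{TW}.

\subsection{Road Map}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} gives the algorithm and its proof. Section~\ref{sec:conclusion} closes with open problems.

\section{Model}\label{sec:model}
The agents $N=\{1,\dots,n\}$ are joined pairwise by private links and proceed in synchronous rounds. In each round an agent first sends, then receives, then computes. Thus its messages cannot depend on messages of the same round. A receiver knows who sent each message. Sending to a set that contains oneself includes a message to oneself, which is never lost. Throughout, $n>2t+1$.

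\subsection{Failure Model}
A \emph{failure pattern} $\Phi$ consists of a set of at most $t$ \emph{bad} agents and a set of triples (sender, receiver, round), each with a bad sender or a bad receiver. It is fixed before the run. A message is lost exactly when its triple is listed. A crash is the loss of all messages between an agent and the others from some point on.

The remaining agents are \emph{good}. Following \cite{ZSZ}, a bad agent is \emph{faulty} if it has omissions with more than $t$ agents, and a \emph{risk} agent otherwise.

\subsection{Consensus}
Agent $i$ has an initial preference $v_i$ in a finite set $V$. It may decide a value in $V$, output $\parallel$ (no decision), or output $\perp$ (inconsistency). Uniform consensus requires three properties.
\begin{itemize}
\item \textbf{Termination}: All good and risk agents decide a value.
\item \textbf{Validity}: Only initial preferences are decided.
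\item \textbf{Uniform Agreement}: All decided values are equal, including those of bad agents.
\end{itemize}
In particular, a run reaches consensus on $v$ only if every good agent decides $v$.

\subsection{Rational Agent}
The utility of agent $i$ is $\beta_0$ if there is consensus on $v_i$, $\beta_1$ if there is consensus on another value, and $\beta_2$ if there is no consensus. Agents \emph{prefer consensus}: $\beta_0>\beta_1>\beta_2$.

The failure pattern and the preferences are drawn from a prior, independently of the agents' private coins. A \emph{strategy} chooses an agent's messages and output from its preference, its coins and the messages it has received. An algorithm is a \emph{Nash equilibrium} if no agent, good or bad, can raise its expected utility by changing its strategy while the others follow the algorithm. A run in which all agents follow the algorithm is \emph{honest}.

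\section{Rational Uniform Consensus with General Omission Failures}\label{sec:main}
\subsection{An Algorithm for Synchronous Systems}
Let $q>\max(n,|V|)$ be a prime and regard $V$ as a subset of $\F_q$. A \emph{point} is a pair $(x,y)\in\F_q^2$ with $x\ne0$. A \emph{line} is the graph of a map $x\mapsto v+ax$, and $v$ is its \emph{intercept}.

The $t+1$ agents $n-t,\dots,n$ are the \emph{candidates}. For a candidate $k$, put
\[
N_k=\{1,\dots,k-1\},\qquad f_k=t-(n-k).
\]
In round 1, every candidate sends every agent a point as a share of its preference. Agent $j$ \emph{hears} candidate $c$ if it receives a point from $c$ in that round, and \emph{misses} $c$ otherwise. The \emph{report} of $j$ consists of its name and the set of candidates it hears.

\begin{definition}\label{def:certificate}
A \emph{certificate} for a candidate $k$ in a set $T$ of reports is a list $(w_{n-t},\dots,w_n)$ of $t+1$ distinct agents of $N_k$ such that, according to reports in $T$,
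\begin{itemize}
\item $w_c$ misses $c$, for each of the $n-k$ indices $c>k$;
\item $w_c$ hears $k$, for each of the $f_k+1$ indices $c\le k$.
\end{itemize}
Its \emph{committee} is $R=N_k\setminus\{w_c:c>k\}$.
\end{definition}

Algorithm~\ref{alg} elects the smallest candidate with a certificate. Only agents below $k$ supply or relay the evidence about $k$. A candidate therefore has no say on the candidates that take priority over it, except that it can help them by being missed.

\begin{algorithm}[t]
\caption{Code of agent $j$}\label{alg}
\smallskip
\noindent\textbf{Round 1 (share).} If $j$ is a candidate, choose a uniform $a\in\F_q$ and, independently, a uniform list of distinct nonzero $x_1,\dots,x_n\in\F_q$. Send the share $(x_m,v_j+ax_m)$ to each agent $m$.

\smallskip
\noindent\textbf{Rounds $2$ to $t+2$ (relay).} Do the following separately for each candidate $k>j$. Keep a \emph{table} $T_j^k$, a set that initially holds the report of $j$. In each round, send to $N_k$ the entries not yet sent for this table. Add the entries received for this table from members of $N_k$, and ignore all other senders.

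\smallskip
\noindent\textbf{Round $t+3$ (open).} Send everyone all tables of $j$ and the shares received in round 1, at most one per candidate.

\emph{Accept} a candidate $k$ if there are a set $T$ and a certificate for $k$ in $T$ such that $T$ arrived, as the table for $k$, from at least $f_k+1$ members of the certificate's committee. The \emph{leader} of $j$ is the smallest candidate it accepts, if any.

If $j$ has a leader $K$, and points for $K$ arrived in this round from at least two agents, form a \emph{vote}. The vote is $(K,v)$ if exactly one line contains all these points and its intercept $v$ lies in $V$. Otherwise it is $(K,\perp)$.

\smallskip
\noindent\textbf{Round $t+4$ (decide).} Send everyone the vote, or a blank if there is none. If at most $t$ messages arrive, output $\parallel$. Otherwise decide $v\in V$ if some received vote $(K,v)$ satisfies both conditions below, and output $\perp$ if none does.
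\begin{itemize}
\item[(a)] At most $t$ received messages differ from $(K,v)$.
\item[(b)] Every received vote that differs from $(K,v)$ names a leader larger than $K$.
\end{itemize}
\end{algorithm}

Ill-formed parts of a message are treated as not received. By (b), at most one value can be decided. In honest runs the messages and the computation are polynomial in $n$ and $\log q$. Indeed, testing acceptance for a given $T$ is a minimum-cost bipartite matching problem: use as few senders of $T$ as possible among the $w_c$ with $c>k$.

\subsection{Proof of the Protocol}
Fix a failure pattern $\Phi$. The first three lemmas concern honest runs. In these runs the reports, tables and leaders depend on $\Phi$ alone. We begin with message passing.

\begin{lemma}[\textbf{Message Passing}]\label{lem:relay}
For each candidate $k$, all good agents of $N_k$ have the same table $T^k$ after round $t+2$. It contains all their reports.
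\end{lemma}
\begin{proof}
A report sent by a good agent reaches every good agent of $N_k$, and each agent sends its own report in round 2. So it suffices to show that any report in the table of a good agent was sent by a good agent.

If the agent held the report before round $t+2$, it sent the report itself. Otherwise the report first arrived in round $t+2$. An agent sends a report only once, in the round after obtaining it. Tracing the report back therefore gives distinct senders in rounds $t+2,t+1,\dots,2$. One of these $t+1$ agents is good.
\end{proof}

Since $|N_k|\ge t+1$, the set $N_k$ has a good member and $T^k$ is defined. Call $k$ \emph{certified} if it has a certificate in $T^k$.

\begin{lemma}\label{lem:exists}
Some candidate is certified.
\end{lemma}
\begin{proof}
The largest good agent $b$ is a candidate. Choose $t+1$ good agents below $b$, which is possible because $n-t-1\ge t+1$. Go through $c=n,n-1,\dots$ in turn. If an unused chosen agent misses $c$, use it as $w_c$. Otherwise stop and put $k=c$.

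No good agent misses $b$, so we stop at some $k\ge b$. The $f_k+1$ unused agents all hear $k$ and fill the remaining places of the list. All chosen agents are good members of $N_k$, so their reports are in $T^k$.
\end{proof}

\begin{lemma}\label{lem:accept}
Every agent accepts only certified candidates. If $k$ is certified, every good agent accepts $k$ and receives shares of $k$ from at least two agents in round $t+3$.
\end{lemma}
\begin{proof}
Take a certificate for $k$ in any agent's table, with committee $R$. The $n-k$ pairs $\{c,w_c\}$ with $c>k$ are disjoint. Each contains a bad agent, since a message between its members was lost. The agents outside these pairs form $R\cup\{k\}$. Hence
\begin{equation}\label{eq:few}
R\cup\{k\}\text{ has at most $f_k$ bad agents.}
\end{equation}
So if $f_k+1$ members of $R$ send the same table for $k$, one of them is good and the table is $T^k$. This proves the first claim.

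Now take the certificate in $T^k$. We have
\[
|R|=n-1-2(n-k)\ge 2f_k+1.
\]
By \eqref{eq:few}, at least $f_k+1$ members of $R$ are good. They all send $T^k$, so every good agent accepts $k$. Finally, $k$ and the $w_c$ with $c\le k$ are $f_k+2$ members of $R\cup\{k\}$ that hold shares of $k$. By \eqref{eq:few}, two of them are good.
\end{proof}

Let $L=L(\Phi)$ be the smallest certified candidate. By Lemma~\ref{lem:accept}, it is the leader of every good agent in an honest run, and no agent has a smaller leader.

\begin{theorem}\label{thm:consensus}
If $n>2t+1$, at most $t$ agents have omission failures, and all agents follow Algorithm~\ref{alg}, then it solves uniform consensus in $t+4$ rounds. The value decided is $v_L$, and no agent outputs $\perp$.
\end{theorem}
\begin{proof}
All shares are genuine, so every vote has the form $(K,v_K)$ with $K\ge L$. By Lemma~\ref{lem:accept}, every good agent votes $(L,v_L)$. An agent that receives more than $t$ messages in the last round thus receives this vote, and (a) and (b) hold for it. Such an agent decides $v_L$, and any other agent outputs $\parallel$. Good and risk agents receive at least $n-t>t$ messages.
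\end{proof}

We turn to deviations. The next lemma holds for every strategy and every outcome of the coins.

\begin{lemma}[\textbf{No Self-Promotion}]\label{lem:impartial}
Suppose that only agent $i$ deviates. If an agent $j\ne i$ has leader $i$, then $j$ also has leader $i$ in the honest runs with the same failure pattern.
\end{lemma}
\begin{proof}
Compare the deviating run with an honest one, and let $k\le i$ be a candidate. All members of $N_k$ follow the algorithm and ignore outsiders when relaying for $k$. So $\Phi$ alone determines whose reports are in each table for $k$, hence which of these tables are equal, and also which of them reach $j$.

A report of an agent below $i$ can change in only one way: it may now miss $i$ where it used to hear $i$. The reverse is impossible, because an honest $i$ already sends to everyone. Such changes destroy no certificate for $k<i$, since that certificate refers to $i$ only through a miss. They create no certificate for $i$, since that certificate refers to $i$ only through agents that hear it. Therefore, if $j$ accepts $i$ and no smaller candidate in the deviating run, it does the same in the honest run.
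\end{proof}

In \cite[Definition 1]{ZSZ}, blindness of preferences is described in words: an agent cannot guess what the others prefer, and cannot help its own value by relying on another agent. We use the following precise form.

\begin{definition}\label{def:blind}
Initial preferences are \emph{blind} if, for each agent $i$ and each pair $(\Phi,v_i)$ of positive probability,
\[
p=\Pr[v_j=v_i\mid\Phi,v_i]
\]
is the same for all $j\ne i$.
\end{definition}

This holds if the preferences are independent of $\Phi$ and are i.i.d., or merely exchangeable. It also holds, with $p=0$, if they are always distinct. It places no restriction on the distribution of $\Phi$.

\begin{theorem}\label{thm:nash}
Suppose that $n>2t+1$, at most $t$ agents have omission failures, agents prefer consensus, and initial preferences are blind. Choose the prime $q$ so that also
\begin{equation}\label{eq:q}
q\ge 2+|V|\,\frac{\beta_0-\beta_2}{\beta_1-\beta_2}.
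\end{equation}
Then Algorithm~\ref{alg} is a Nash equilibrium, even if the deviating agent knows the failure pattern.
\end{theorem}
\begin{proof}
Fix an agent $i$ and any strategy for it, and condition throughout on $\Phi$ and $v_i$. If $L=i$, following the algorithm gives $i$ the maximal utility $\beta_0$. So let $L\ne i$. By Theorem~\ref{thm:consensus}, following the algorithm gives
\[
u^*=\beta_1+p(\beta_0-\beta_1).
\]
We show that the deviation gives at most $u^*$.

\emph{Step 1: One vote controls the outcome.}
Let $G$ be the set of good agents other than $i$, so $|G|\ge t+1$. Among the members of $G$ that vote, if any, let $h$ be the first with the smallest leader, and let $K$ be that leader. Lemma~\ref{lem:impartial} gives $K\ne i$, since the leader of $h$ in an honest run is $L$.

Suppose that a member of $G$ decides $v$. It has received the last messages of all of $G$. By (a), the vote it relies on was cast by a member of $G$. By (b), this vote equals that of $h$. Thus, whatever $i$ does in the last round, consensus on $v$ requires that $h$ exists and votes $(K,v)$.

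\emph{Step 2: The leader $K$ is independent of the preferences.}
Let $Z$ consist of the coins of $i$ and the shares addressed to $i$ by the other candidates, delivered or not. Whatever the preferences are, these shares are independent uniform points. So $Z$ is independent of the preferences.

Before round $t+3$, the other agents send $i$ only these shares and reports, and reports do not depend on the coordinates of their shares. By induction on rounds, $Z$ determines all messages that $i$ sends in rounds $1,\dots,t+3$, all tables, and who receives points from whom. It therefore determines whether $h$ exists. If not, the utility is $\beta_2<u^*$. If so, $Z$ also determines $h$, $K$, and the point $P$, if any, that $h$ receives from $i$ as a share of $K$. Fix such a value of $Z$. By blindness,
\begin{equation}\label{eq:p}
\Pr[v_K=v_i\mid Z]=p.
\end{equation}

\emph{Step 3: Forging a share does not pay.}
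Since $h$ votes, it receives a share of $K$ in round $t+3$ from an agent other than $i$. The first such agent is determined by $Z$; let $Q$ be its share. Condition further on all preferences. This fixes the line $\ell$ of $K$, which passes through $(0,v_K)$ and the share $S$ that $K$ addressed to $i$. The share $Q$ is uniform over the $q-2$ points of $\ell$ other than $S$.

If $P$ is absent or lies on $\ell$, then $h$ votes $(K,v_K)$ or $(K,\perp)$. Suppose instead that $P\notin\ell$. A vote $(K,v)$ with $v\in V$ requires $Q$ to lie on the line through $(0,v)$ and $P$. That line meets $\ell$ at most once. Consensus then has probability at most $|V|/(q-2)$, and by \eqref{eq:q} the expected utility is at most
\[
\beta_2+\frac{|V|}{q-2}(\beta_0-\beta_2)\le\beta_1.
\]
In both cases the expected utility is at most $\beta_1$ when $v_K\ne v_i$. It is always at most $\beta_0$. Averaging with \eqref{eq:p} gives at most $u^*$.
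\end{proof}

This completes the proof. The first remark below gives a choice of field that does not depend on the utilities. The second explains why we changed the algorithm.

\begin{remark}\label{rem:field}
Condition \eqref{eq:q} can be replaced by the condition that $p\ge1/(q-2)$ always holds. For uniform preferences, independent of each other and of $\Phi$, this just says $q\ge|V|+2$.

To see this, keep Steps 1 and 2 and let $\lambda$ be the line through $(0,v_i)$ and $S$. Both $\lambda$ and $P$ are determined by $Z$. If $P$ is absent, a vote $(K,v_i)$ by $h$ requires $v_K=v_i$. If $P\in\lambda$, it requires $Q\in\lambda$, so $\lambda=\ell$ and again $v_K=v_i$. If $P\notin\lambda$, the line through $(0,v_i)$ and $P$ avoids $S$. It thus differs from $\ell$ and contains $Q$ with probability at most $1/(q-2)\le p$. In each case consensus on $v_i$ has probability at most $p$, so the expected utility is at most $u^*$.
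\end{remark}

\begin{remark}\label{rem:original}
Algorithm 1 of \cite{ZSZ} elects the agent with the second largest random proposal. The range of the proposals is not specified, but ties are meant to be rare. Take $n=3$, $t=0$, independent uniform binary preferences, and proposals uniform on $\{1,\dots,M\}$ with $M\ge7$. There are no failures, and all three agents enter the election.

Some agent wins with probability at most $1/3$. If it always proposes $m=\lceil M/2\rceil$, no check fails, and it wins with probability at least
\[
\frac{2(m-1)(M-m)}{M^2}\ge\frac{M-2}{2M}>\frac13.
\]
An agent that wins with probability $w$ obtains its preference with probability $(1+w)/2$, so the deviation is profitable. Hence Theorem 3 of \cite{ZSZ} fails for that particular algorithm. The existence of an equilibrium algorithm, which is the result announced there, follows from our Theorems~\ref{thm:consensus} and~\ref{thm:nash}.
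\end{remark}

\section{Conclusion}\label{sec:conclusion}
For $n>2t+1$, agents who prefer consensus and have blind preferences over a finite set can solve uniform consensus with general omission failures in Nash equilibrium, in $t+4$ rounds. The proof never has to detect a false report. An agent's reports cannot make it leader, and until the shares are opened it is indifferent among the other leaders.

We leave three questions open: (a) whether a fair algorithm has an equally short analysis; (b) how many agents this approach needs against coalitions; and (c) whether an equilibrium exists for $n=2t+1$.

{\small
\begin{thebibliography}{99}
\bibitem{ZSZ} Y. Zhang, B. Shen, Y. Zhao, Rational uniform consensus with general omission failures, arXiv:2208.07740, 2022.
\bibitem{HV} J. Y. Halpern, X. Vila\c{c}a, Rational consensus, in: Proc. PODC, 2016. Full version: arXiv:2005.10141.
\bibitem{Afek} Y. Afek, Y. Ginzberg, S. Landau Feibish, M. Sulamy, Distributed computing building blocks for rational agents, in: Proc. PODC, 2014.
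\bibitem{BCZ} X. Bei, W. Chen, J. Zhang, Distributed consensus resilient to both crash failures and strategic manipulations, arXiv:1203.4324, 2012.
\bibitem{Shamir} A. Shamir, How to share a secret, Communications of the ACM 22 (1979).
\bibitem{AFPT} N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz, Sum of us: Strategyproof selection from the selectors, in: Proc. TARK, 2011.
\bibitem{HM} R. Holzman, H. Moulin, Impartial nominations for a prize, Econometrica 81 (2013).
\bibitem{FK} F. Fischer, M. Klimm, Optimal impartial selection, SIAM Journal on Computing 44 (2015). arXiv:1310.8631.
\bibitem{DS} D. Dolev, H. R. Strong, Authenticated algorithms for Byzantine agreement, SIAM Journal on Computing 12 (1983).
\bibitem{PT} K. J. Perry, S. Toueg, Distributed agreement in the presence of processor and communication faults, IEEE Transactions on Software Engineering 12 (1986).
\bibitem{HMP} M. Hirt, U. Maurer, B. Przydatek, Efficient secure multi-party computation, in: Proc. ASIACRYPT, 2000.
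\bibitem{Mueller} D. C. Mueller, Voting by veto, Journal of Public Economics 10 (1978).
\bibitem{TW} M. Tompa, H. Woll, How to share a secret with cheaters, Journal of Cryptology 1 (1988) 133--138.
\end{thebibliography}
}

\end{document}
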